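# Optimal Rates for Nonparametric Estimation of Homogeneous Functions with Integrated Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a smooth regression function that is homogeneous of known degree. Tripathi and Kim (2003) showed that with bounded i.i.d. regressors this restriction saves one dimension. We determine what it is worth when the regressors are $s$ driftless random walks that are not cointegrated. Under a strong approximation condition and Gaussian errors, we obtain lower bounds for all estimators and construct estimators that attain them. Suppose, for example, that $f$ is twice continuously differentiable and of degree one, and that the errors are homoskedastic. The optimal rate at a point is then $n^{-4/5}$ if $s=2$ and $(\log n)^{-2/(s-3)}$ if $s\ge4$. If $s=3$, the optimal exponent is random, with the limit law of $2/(3+4\mathcal E)$ for a standard exponential variable $\mathcal E$. For $s\ge3$, where no consistent estimator exists under smoothness alone, we also obtain matching bounds for global losses.

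## 1. INTRODUCTION

Cost, profit, and demand functions are homogeneous, and one would like to know how much this helps in estimating them. Tripathi and Kim (2003), henceforth TK, study the question for i.i.d. regressors in a compact subset of $\mathbb R^s$. Their "direct" and "projection based" estimators converge at the rate $n^{-2/(s+3)}$, against $n^{-2/(s+4)}$ for an unrestricted estimator. That setting leaves little room for improvement. The rate is the optimal one of Stone (1980) in dimension $s-1$, and Efromovich (2013) gives a sharp minimax theory for the kind of variance weighting that TK recommend. For homothetic functions, see Lewbel and Linton (2007).

The arguments of a homogeneous function, however, are often prices or aggregates observed over time, and such series are commonly modeled as integrated. Nonparametric regression on one integrated regressor is treated by Karlsen, Myklebust, and Tjøstheim (2007) and Wang and Phillips (2009). It relies on recurrence, which fails for three or more random walks. Work with several integrated regressors therefore imposes structure, such as a parametric form (Park and Phillips, 2001), additivity (Schienle, 2008), linearity with functional coefficients (Cai, Li, and Park, 2009), or a single index (Dong, Gao, and Tjøstheim, 2016). The "asymptotically homogeneous" functions of Park and Phillips are known up to finitely many parameters. We know of no earlier optimal rates for an unknown homogeneous function of integrated regressors.

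We show that homogeneity and smoothness suffice for consistency in every dimension, and we find how fast an estimator can converge. A transient walk leaves every bounded set, but its direction keeps returning to every part of the sphere. Homogeneity can then make the difference between inconsistency and a polynomially small error. Our lower bounds also show where the gain stops: when $s\ge3$, no fixed polynomial rate is attainable with probability tending to one.

Several tools are borrowed. Guerre (2004) and Delattre and Gaïffas (2011) express nonparametric rates as functionals of the realized regressors. Lower bounds from unobserved bumps are classical (Stone, 1980, 1982), and Guillaume (2026) uses regions missed by a Brownian path in a different estimation problem. Hitting and cover times on spheres go back to Matthews (1988). We use the cover time theorems of Dembo, Peres, and Rosen (2003) and Dembo, Peres, Rosen, and Zeitouni (2004).

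Section 2 sets out the model. Section 3 constructs the estimators and, for $s\ge3$, reduces both bounds to one functional of the regressor path. Sections 4 and 5 give the pointwise and global results. Section 6 treats nonnegative regressors, and Section 7 summarizes. The two Appendixes contain the proofs.

We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^s$, and $d$ for geodesic distance on $\mathbb S$. The direction of $x_t$ is $\theta_t=x_t/|x_t|$, and $\mathcal E$ is exponential with mean one. The relation $X_n\asymp_p v_n$ means that $X_n/v_n$ and $v_n/X_n$ are both $O_p(1)$. Constants $c$ and $C$ may change from line to line, and in almost sure statements they may depend on the sample path.

## 2. THE SETUP

We observe $(y_t,x_t)\in\mathbb R\times\mathbb R^s$, with $s\ge2$, where
$$y_t=f(x_t)+\sigma(x_t)\varepsilon_t,\qquad t=1,\dots,n.$$
Fix an integer $m\ge1$, a degree $r\in\mathbb R$, and $L>0$. Let $\mathcal F_r$ be the set of $f\in C^m(\mathbb R^s\setminus\{0\})$ that are homogeneous of degree $r$ and whose partial derivatives of orders $0,\dots,m$ are bounded by $L$ on $\mathbb S$. TK take $m=2$.

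**Assumption 2.1.**

(i) $f\in\mathcal F_r$, with $r$ and $m$ known. The law of $\{x_t,\varepsilon_t\}$ does not depend on $f$.

(ii) For a known $q\le r$, the ratio $\sigma(x)/|x|^q$ is bounded and bounded away from zero. Put $\nu=r-q$ and
$$b=\frac{1+\nu}{2m+1}\ \text{ if } s=2,\qquad b=\frac{1+\nu}{2m+2}\ \text{ if } s\ge3 .$$

(iii) $x_t\ne0$. There are a standard Brownian motion $B$ in $\mathbb R^s$, a nonsingular matrix $A$, and $\tau\in(b,1/2)$ such that $|x_t-AB_t|=O(t^{1/2-\tau})$ almost surely.

(iv) For some filtration $\{\mathcal A_t\}$, $x_t$ is $\mathcal A_{t-1}$-measurable and $\varepsilon_t$ is a martingale difference. For every $\alpha>0$, $\mathbb E(|\varepsilon_t|^\alpha\mid\mathcal A_{t-1})$ is bounded by a constant.

The cases $q=0$ and $q=r$ correspond to TK's Assumptions 4.1(i) and 4.1(ii). Condition (iii) requires $b<1/2$. A random walk whose i.i.d. increments have mean zero, nonsingular variance, and $\alpha>3$ moments has a Brownian approximation with error $O(t^{1/\alpha})$ (Einmahl, 1989). Adding a stationary term with $\alpha$ moments does not change this. When $m=2$ and $\nu\le1$, more than ten moments therefore suffice for $s=2$, and more than six for $s\ge3$.

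The next condition is used only for lower bounds.

**Assumption 2.2.** The $\varepsilon_t$ are i.i.d. $\mathrm N(0,1)$ and independent of $\{x_t\}$.

Since $f(x)=|x|^rf(x/|x|)$, it is enough to estimate $f$ on $\mathbb S$. For a fixed $\theta\in\mathbb S$, define
$$\Pi_n(v)=\inf_{\hat f}\sup_{f\in\mathcal F_r}\mathbb P\{|\hat f(\theta)-f(\theta)|>v\}.$$
The infimum is over all estimators, including those that know $\sigma$ and the law of the regressors. We call $v_n$ the *optimal rate* if
$$\lim_{K\to\infty}\limsup_n\Pi_n(Kv_n)=0\quad\text{and}\quad\lim_{K\to\infty}\liminf_n\Pi_n(v_n/K)=1 .$$

It is well known that smoothness alone is of no use when $s\ge3$. Indeed, let $g$ be smooth with compact support and $g(\theta)\neq0$. Because $|x_t|\to\infty$, only finitely many $g(x_t)$ are nonzero. Under Assumption 2.2, the laws of the infinite sample under $f$ and $f+g$ are then equivalent, so no estimator is consistent for both.

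## 3. ESTIMATION HEURISTICS

When $s=2$, TK's estimators need only a new bandwidth. After relabeling coordinates and changing signs, $\theta$ is a positive multiple of $(w_0,1)'$. Let $\kappa$ be a continuous density supported in $[-1,1]$, and put $e_t=n^{b}(x_{1t}/x_{2t}-w_0)$. Among polynomials $P$ of degree less than $m$, let $\hat P$ minimize
$$\sum_{t\le n:\,x_{2t}>0}\{y_t-x_{2t}^rP(e_t)\}^2\kappa(e_t)\,x_{2t}^{-2q}.\tag{1}$$
We estimate $f(\theta)$ by $(1+w_0^2)^{-r/2}\hat P(0)$. For $m=2$, this is TK's projection based estimator if $q=0$ and their direct estimator if $q=r$.

When $s\ge3$, close approaches to the ray through $\theta$ are rare. Suppose that the walk comes within an angle $h$ of the ray at date $t$. It stays that close for about $th^2$ periods, and each rescaled observation has noise of size $t^{-\nu/2}$. The resulting stochastic error $t^{-(1+\nu)/2}/h$ equals the bias $h^m$ at $h=t^{-b}$, so coming closer than $t^{-b}$ should bring no further gain. This suggests that the attainable error is about $h_n(\theta;b)^m$, where
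$$h_n(\theta;a)=\min_{1\le t\le n}\max\{d(\theta_t,\theta),\,t^{-a}\}.\tag{2}$$

Our estimator fits a polynomial to a short block of data near the best date, evaluates it on the ray, and rescales. For a date $t$, put $\ell=\lceil t^{1-2b}\rceil$ and $k=\lceil\log^2t\rceil$. The *candidate blocks* are $\{j+1,\dots,j+\ell\}$ for $j=t-\ell,t-2\ell,\dots,t-k\ell$. Let $Q(u)$ be the vector of monomials of degree less than $m$ in $u\in\mathbb R^s$. For each block define
$$u_i=\frac{x_i-x_j}{\sqrt\ell},\qquad \Gamma=\frac1\ell\sum_{i=j+1}^{j+\ell}Q(u_i)Q(u_i)' .$$
Select the block that maximizes $\lambda_{\min}(\Gamma)/(1+\max_i|u_i|)$. On that block, regress $y_i$ on $Q(u_i)$ by least squares to get $\hat\beta$, and set
$$\hat g_t(\theta)=|x_j|^{-r}\,\hat\beta'Q\!\left(\frac{|x_j|\theta-x_j}{\sqrt\ell}\right).$$
Finally, for $0<a\le b$, let $\hat f_{n,a}(\theta)=\hat g_t(\theta)$, where $t$ attains the minimum in (2).¹

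**LEMMA 3.1.** *Let $s\ge3$, let Assumption 2.1 hold, and let $0<a<b$. Almost surely there is $C<\infty$ such that, for all $n$, $\theta\in\mathbb S$, and $f\in\mathcal F_r$,*
$$|\hat f_{n,a}(\theta)-f(\theta)|\le Ch_n(\theta;a)^m,\qquad |\hat f_{n,b}(\theta)-f(\theta)|\le Ch_n(\theta;b)^{ma/b}.$$

For the converse, take a smooth radial function $\chi$ with $\chi(0)=1$ and support in $\{|u|\le1/2\}$. For $0<h\le1$, put
$$\psi_{\theta,h}(x)=c_0h^m|x|^r\chi\!\left(\frac{x/|x|-\theta}{h}\right),\qquad I_n(\theta,h)=\sum_{t\le n}\frac{\psi_{\theta,h}(x_t)^2}{\sigma(x_t)^2}.$$
We fix $c_0>0$ so small that every $\psi_{\theta,h}$ belongs to $\mathcal F_r$. This bump is supported on directions at distance less than $h$ from $\theta$, and $I_n$ is the information in the sample about its amplitude.

**LEMMA 3.2.** *Let $s\ge3$, let Assumption 2.1 hold, and let $b<a<\tau$. Almost surely there is $C<\infty$ such that*
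$$I_n(\theta,h)\le Ch^{(m+1)(1-b/a)}$$
*for all $n$, $\theta\in\mathbb S$, and $0<h\le\min\{1,h_n(\theta;a)\}$.*

## 4. OPTIMAL RATES AT A POINT

The direction of $B$ is a Brownian motion on $\mathbb S$, run on a clock that reads about $(\log n)/(s-2)$ at date $n$. The clock time needed to hit a cap of radius $h$ is of order $\log(1/h)$ when $s=3$ and $h^{3-s}$ when $s\ge4$. These two orders lead to very different rates.

**THEOREM 4.1.** *Let Assumptions 2.1 and 2.2 hold, and fix $\theta\in\mathbb S$.*

(i) *If $s=2$, the optimal rate is $n^{-m(1+\nu)/(2m+1)}$. The estimator defined by (1) attains it.*

(ii) *If $s=3$, then for every $z>0$,*
$$\lim_{n\to\infty}\Pi_n(n^{-mz})=\min\left\{1,\exp\left(\frac1{4b}-\frac1{4z}\right)\right\}=\mathbb P\left\{\frac1{1/b+4\mathcal E}\le z\right\}.\tag{3}$$
*The single estimator $\hat f_{n,b}$ attains this limit for every $z$.*

(iii) *If $s\ge4$, the optimal rate is $(\log n)^{-m/(s-3)}$. Every $\hat f_{n,a}$ with $a<b$ attains it.*

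*The upper bounds hold without Assumption 2.2.*

By (3), no deterministic rate is optimal when $s=3$. Every accuracy of the form $n^{-o(1)}$ is reached with probability tending to one, while every polynomial accuracy is missed with positive limiting probability. We summarize (3) by saying that the optimal error is $n^{-m/(1/b+4\mathcal E)}$.²

**TABLE 1.** Optimal pointwise errors for $m=2$ and $r=1$

| | Bounded i.i.d. regressors (TK) | Integrated, $q=0$ | Integrated, $q=1$ |
|---|---|---|---|
| $s=2$ | $n^{-2/5}$ | $n^{-4/5}$ | $n^{-2/5}$ |
| $s=3$ | $n^{-1/3}$ | $n^{-2/(3+4\mathcal E)}$ | $n^{-2/(6+4\mathcal E)}$ |
| $s\ge4$ | $n^{-2/(s+3)}$ | $(\log n)^{-2/(s-3)}$ | $(\log n)^{-2/(s-3)}$ |

In the homoskedastic case with $s=3$, the optimal error is below TK's $n^{-1/3}$ with limiting probability $1-e^{-3/4}\approx0.53$. It is below $n^{-1/2}$ with limiting probability $1-e^{-1/4}\approx0.22$. TK's two forms of heteroskedasticity affect only constants in their setting, but here they change the exponent when $s\le3$.

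TK's bandwidths cannot be carried over when $s\ge3$. Their Assumption 3.2 confines the estimation window to a cap of radius $O(n^{-1/(s+3)})$. For $x_t=AB_t$, (B.1) and Lemma B.1 show that this window is empty with asymptotic probability at least $e^{-3/2}$ when $s=3$. When $s\ge4$, it is empty with probability tending to one.

## 5. OPTIMAL GLOBAL RATES

Define $\Pi_{n,p}$ as $\Pi_n$, with the loss replaced by the norm of $\hat f-f$ in $L^p(\mathbb S)$. What matters now is the largest region of the sphere that the regressors have missed.

**THEOREM 5.1.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *If $s=3$ and $2\le p\le\infty$, then*
$$\Pi_{n,p}\big(e^{-c\sqrt{\log n}}\big)\to\begin{cases}0,& c<(m+2/p)/\sqrt8,\\ 1,& c>(m+2/p)/\sqrt8.\end{cases}$$

(ii) *If $s\ge4$ and $p=\infty$, the optimal rate is $(\log\log n/\log n)^{m/(s-3)}$.*

*Every $\hat f_{n,a}$ with $a<b$ attains the upper bounds, and does so without Assumption 2.2.*

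With regular i.i.d. designs, the pointwise, $L^2$, and uniform rates differ at most by a power of $\log n$ (Stone, 1982). With $s=3$ and $m=2$, the pointwise error here is a random power of $n$. The $L^2$ and uniform errors are, respectively,
$$\exp\{-(3+o(1))\sqrt{(\log n)/8}\}\quad\text{and}\quad\exp\{-(2+o(1))\sqrt{(\log n)/8}\}.$$
The constants in these exponents depend on neither $A$ nor $\nu$.

## 6. DISCUSSION

A driftless walk takes negative values, whereas prices do not. Reflecting the walk at zero preserves the form of the pointwise results for $s\ge3$.

**PROPOSITION 6.1.** *Let $x_t=(|z_{1t}|,\dots,|z_{st}|)'$, where $z_t$ satisfies Assumption 2.1(iii). Let the rest of Assumptions 2.1 and 2.2 hold for $x_t$, and let $\theta$ have positive coordinates. If $s=3$, then for every $z>0$,*
$$\Pi_n(n^{-mz})\to\min\{1,\exp(2/b-2/z)\}.$$
*If $s\ge4$, the optimal rate remains $(\log n)^{-m/(s-3)}$.*

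Reflection folds eight rays onto one, so $\mathcal E$ is replaced by $\mathcal E/8$ in Table 1.

Our assumptions exclude drift, cointegration among the regressors, and random walks in logarithms. Each of these changes the motion of the direction $\theta_t$. We also take $r$, $q$, and $m$ as known, and we do not obtain multiplicative constants or limit distributions for the estimators.

## 7. CONCLUSION

For regressors satisfying Assumption 2.1, the value of homogeneity depends sharply on their number.

(i) With two regressors, TK's recommended estimators are rate optimal once the bandwidth is adjusted.

(ii) With three, the best attainable exponent is random. An estimator that selects its data from the realized path attains the optimal law.

(iii) With four or more, homogeneity still gives uniform consistency, but no estimator improves on a logarithmic rate over $\mathcal F_r$.

Confidence intervals whose length adapts to $h_n(\theta;b)$ would be a natural next step.

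## NOTES

1. Ties go to the earliest index. We put $\hat g_t=0$ if $k=0$, if $t-k\ell<1$, or if the selected $\Gamma$ is singular.

2. This is shorthand for (3), which concerns the distribution of the exponent. It does not assert convergence along a sample path.

## APPENDIX A: TECHNICAL DETAILS—ESTIMATION AND INFORMATION

The oscillation of $B$ on $[t,t+1]$ is $O(\log t)$. Hence, almost surely, as $t\to\infty$ through the reals,
$$|x_{\lceil t\rceil}-AB_t|=O(t^{1/2-\tau}).\tag{A.1}$$
For $s\ge3$, the law of the iterated logarithm and the rate of escape of Dvoretzky and Erdős (1951) give
$$|B_t|=t^{1/2+o(1)},\qquad |x_{\lceil t\rceil}|=t^{1/2+o(1)}\quad\text{a.s.}\tag{A.2}$$
We write $\theta^*=A^{-1}\theta/|A^{-1}\theta|$. The map $\theta\mapsto\theta^*$ is a bi-Lipschitz bijection of $\mathbb S$.

**Proof of Lemma 3.1.** We show that almost surely, for all $t$, $\theta$, and $f\in\mathcal F_r$,
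$$|\hat g_t(\theta)-f(\theta)|\le C\max\{d(\theta_t,\theta),t^{-a}\}^m.\tag{A.3}$$
This gives the first claim. It also gives the second, because $\max\{d,t^{-a}\}\le\pi\max\{d,t^{-b}\}^{a/b}$ for $0\le d\le\pi$. For each fixed $t$, the left side of (A.3) is bounded uniformly in $\theta$ and $f$, so we need only consider large $t$.

*Step 1: the selected block is well conditioned.* Take a finite subset of the unit ball on which no nonzero polynomial of degree less than $m$ vanishes identically. Let $\zeta$ be a continuous curve on $[0,1]$ that starts at $0$, stays in the ball, and passes through this set. Then $\int_0^1Q(\zeta)Q(\zeta)'$ is positive definite. Thus there are $\delta_0,c>0$ such that, for large $\ell$, the condition $\max_{i\le\ell}|u_{j+i}-\zeta(i/\ell)|\le2\delta_0$ implies $\lambda_{\min}(\Gamma)\ge c$ and $\max_i|u_i|\le2$.

For the $k$ candidate blocks, the events
$$\sup_{0\le v\le1}\big|A(B_{j+v\ell}-B_j)/\sqrt\ell-\zeta(v)\big|\le\delta_0$$
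are independent. By scaling and the full support of Wiener measure, they have a common probability $p_0>0$ that does not depend on $t$. Since $\sum_t(1-p_0)^{\log^2t}<\infty$, almost surely one of them occurs for every large $t$. The error in (A.1) is $o(\sqrt\ell)$ because $\tau>b$. So the maximized criterion is eventually at least $c/3$.

One diagonal entry of $\Gamma$ equals one, and hence $\lambda_{\min}(\Gamma)\le1$. With the nonrandom constant $M=3/c$, the selected block therefore satisfies
$$\lambda_{\min}(\Gamma)\ge1/M,\qquad\max_i|u_i|\le M.\tag{A.4}$$
The Gaussian maximal inequality, the Borel–Cantelli lemma, and (A.1) also give
$$\max_{t-k\ell\le i\le t}|x_i-x_t|\le t^{1/2-b+o(1)}.\tag{A.5}$$

*Step 2: the noise.* For each candidate block, let
$$\xi=\ell^{-1/2}\sum_{i=j+1}^{j+\ell}Q(u_i)\frac{\sigma(x_i)}{|x_j|^q}\,1\{|u_i|\le M,\ |x_i-x_j|\le|x_j|/2\}\,\varepsilon_i .$$
The coefficients of the $\varepsilon_i$ are predictable and uniformly bounded. Burkholder's inequality gives $\mathbb E|\xi|^\alpha\le C_\alpha$ for every $\alpha\ge2$. By Markov's inequality and Borel–Cantelli, the maximum of $|\xi|$ over the $k$ blocks is almost surely at most $t^{o(1)}$. By (A.2) and (A.4), all the indicators on the selected block eventually equal one.

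*Step 3: the fit.* Put $R=|x_j|$, $\delta=\sqrt\ell/R$, and $d_0=|\theta-\theta_j|$. By (A.2) and (A.5),
$$\delta=t^{-b+o(1)},\qquad d_0\le d(\theta_t,\theta)+t^{-b+o(1)}.$$
Let $T(x)=\beta'Q((x-x_j)/\sqrt\ell)$ be the Taylor polynomial of $f$ at $x_j$ of degree $m-1$. The $m$th derivatives of $f$ are bounded by $L|x|^{r-m}$, so $|f(x_i)-T(x_i)|\le CR^r\delta^m$ on the block. Similarly, $|f(R\theta)-T(R\theta)|\le CR^rd_0^m$. This follows from Taylor's theorem if $d_0\le1/2$, and otherwise from the fact that both terms are $O(R^r)$.

By (A.4) and the identity $(1+\nu)/2=(m+1)b$,
$$R^{-r}|\hat\beta-\beta|\le C\big(\delta^m+R^{-\nu}\ell^{-1/2}|\xi|\big)\le t^{-mb+o(1)}.$$
Since $f(\theta)=R^{-r}f(R\theta)$, we obtain
$$|\hat g_t(\theta)-f(\theta)|\le Cd_0^m+(1+d_0/\delta)^{m-1}t^{-mb+o(1)}\le Cd_0^m+(d_0+\delta)^{m-1}t^{-b+o(1)}.$$
The $o(1)$ terms do not depend on $\theta$ or $f$. Because $a<b$, (A.3) follows. ∎

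**Proof of Lemma 3.2.** Let $N_j(\theta)$ be the number of integers $t\in[2^j,2^{j+1})$ with $d(\theta_t,\theta)\le t^{-a}$. We first show that, almost surely,
$$\sup_\theta N_j(\theta)\le C(j+1)^72^{j(1-2a)}\quad\text{for all }j\ge0.\tag{A.6}$$
Take a $2^{-j}$-net of $\mathbb S$ with at most $C2^{js}$ points, and put $\rho=j^22^{j(1/2-a)}$. We have $a<\tau$, and $|x_t|+|B_t|\le\sqrt t\log t$ eventually. So for large $j$, every $t$ counted by $N_j(\theta)$ has $B_t$ within distance $\rho$ of the line spanned by the net point nearest to $\theta^*$.

Fix a net point, and project $B$ onto a plane orthogonal to it. From any starting point, the expected number of visits of this planar Gaussian walk to the centered disk of radius $\rho$ in $2^j$ steps is at most $1+\sum_{i\le2^j}\rho^2/(2i)$. Bound this by an integer $\mu\le Cj\rho^2$. The probability of at least $2\mu$ visits is at most $1/2$. By the strong Markov property, the probability of at least $2j^2\mu$ visits is at most $2^{-j^2}$. A union bound over the net and Borel–Cantelli prove (A.6).

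Now suppose that date $t$ contributes to $I_n(\theta,h)$. Then $d(\theta_t,\theta)<h\le h_n(\theta;a)$, so (2) forces $t^{-a}\ge h$. Thus $t\le h^{-1/a}$ and $d(\theta_t,\theta)\le t^{-a}$. By (A.6),
$$I_n(\theta,h)\le Ch^{2m}\sum_{j:\,2^j\le h^{-1/a}}(j+1)^{7+2\nu}2^{j(1+\nu-2a)}\le Ch^{(2m+2)(1-b/a)}\{1+\log(1/h)\}^{7+2\nu}.$$
Half of the positive exponent absorbs the logarithm. ∎

**LEMMA A.1.** *Let Assumptions 2.1 and 2.2 hold, with $s\ge2$. Let $0<h\le1$, and let $\theta^1,\dots,\theta^N$ be at mutual distances at least $2h$. Suppose that the loss $\|\cdot\|$, pointwise or $L^p$, satisfies $\|\psi_{\theta^i,h}\|\ge v>0$ for all $i$. Then, for every estimator, every $\gamma\in(0,1]$, and every integer $K\ge1$,*
$$\sup_{f\in\mathcal F_r}\mathbb P\Big\{\|\hat f-f\|>\frac{\gamma v}{3K}\Big\}\ge\mathbb P\Big\{\gamma^2K^2\min_iI_n(\theta^i,h)\le1\Big\}-\frac2K .$$

**Proof.** Draw $U_1,\dots,U_N$ independently and uniformly from $\{1,\dots,K\}$, and let $f=\gamma\sum_i(U_i/K)\psi_{\theta^i,h}$. The supports are disjoint, so $f\in\mathcal F_r$.

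Condition on regressors for which the event on the right occurs, and let $i$ attain the minimum. Condition also on all the $U$'s other than $U_i$, which remains uniform. The $K$ possible Gaussian laws of the responses are each within total variation distance $\gamma I_n(\theta^i,h)^{1/2}\le1/K$ of the law with $U_i=0$. The corresponding events $\{\|\hat f-f\|\le\gamma v/(3K)\}$ are disjoint. Their average probability is therefore at most $2/K$. Integrating gives the claim. ∎

## APPENDIX B: TECHNICAL DETAILS—RATES

Let $s\ge3$ and $\Theta_t=B_t/|B_t|$. By the skew product representation (Itô and McKean, 1965, Sect. 7.15), for $t\ge1$,
$$\Theta_t=V(H_t),\qquad H_t=\int_1^t|B_u|^{-2}du,\qquad \frac{H_t}{\log t}\to\frac1{s-2}\quad\text{a.s.}\tag{B.1}$$
Here $V$ is a Brownian motion on $\mathbb S$ with generator $\Delta/2$. It starts from the uniform law and is independent of $|B|$. The limit is the ergodic theorem for the stationary Ornstein–Uhlenbeck process $e^{-u/2}B_{e^u}$, since $\mathbb E|B_1|^{-2}=1/(s-2)$.

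Let $\mathcal C_h$ be the time that $V$ needs to come within $h$ of every point. We use two published results. As $h\to0$, almost surely,
$$\frac{\mathcal C_h}{\log^2h}\to8\quad(s=3),\qquad\frac{\mathcal C_h}{h^{3-s}\log(1/h)}\to c_s\in(0,\infty)\quad(s\ge4).\tag{B.2}$$
The first is Theorem 1.3 of Dembo et al. (2004), for a surface of area $4\pi$. The second is the cover time theorem of Dembo, Peres, and Rosen (2003).

For hitting times we use a Green function, as in Section 2 of Dembo et al. (2004). Put
$$G(\varphi)=\int_\varphi^\pi(\sin u)^{2-s}\int_u^\pi(\sin v)^{s-2}\,dv\,du .$$
The function $G(d(\cdot,\theta))$ is nonnegative, integrable, and smooth away from $\theta$. There its Laplacian is $(\sin\varphi)^{2-s}\{(\sin\varphi)^{s-2}G'(\varphi)\}'=1$. If $s=3$, then $G(h)=-2\log\sin(h/2)$. If $s\ge4$, then $G(h)\sim ch^{3-s}$ as $h\to0$.

**LEMMA B.1.** *Let $T_h$ be the first time that $V$ is within $h$ of one of $k$ fixed distinct points. Then $kT_h/\{2G(h)\}\xrightarrow{d}\mathcal E$ as $h\to0$. If $k=1$, then for $0<\eta<1$ and $u>0$,*
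$$\mathbb P(T_h>u)\le\eta^{-1}\exp\{-(1-\eta)u/(2G(h))\}.\tag{B.3}$$

**Proof.** Let $U$ be the sum of the $k$ Green functions, and let $\lambda>0$. Before $T_h$, the process $e^{-\lambda t}\{1+2\lambda U(V_t)/k\}$ is bounded and has drift $-2\lambda^2e^{-\lambda t}U(V_t)/k$. Since $\mathbb EU(V_t)$ is a finite constant, optional stopping gives
$$\mathbb E\big[e^{-\lambda T_h}\{1+2\lambda U(V_{T_h})/k\};\,T_h>0\big]=\mathbb P(T_h>0)+O(\lambda).$$
Take $\lambda=\mu k/\{2G(h)\}$ with $\mu>0$ fixed. The event $\{T_h>0\}$ has probability tending to one, and on it $U(V_{T_h})=G(h)+O(1)$. Hence $\mathbb Ee^{-\lambda T_h}\to1/(1+\mu)$, which proves the limit.

For $k=1$, Dynkin's formula bounds the mean of $T_h$ by $2G(h)$ from every starting point. Kac's moment formula then gives $\mathbb ET_h^i\le i!\{2G(h)\}^i$. So $\mathbb E\exp\{(1-\eta)T_h/(2G(h))\}\le1/\eta$, and (B.3) follows. ∎

**LEMMA B.2.** *Let Assumption 2.1(iii) hold, let $0<a<\tau$, and put $D_n=\sqrt{(\log n)/8}$.*

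(i) *If $s=3$, then*
$$-\frac{\log h_n(\theta;a)}{\log n}\xrightarrow{d}\frac1{1/a+4\mathcal E},\qquad-\frac{\log\sup_\theta h_n(\theta;a)}{D_n}\xrightarrow{p}1 .$$

(ii) *If $s\ge4$, then*
$$h_n(\theta;a)\asymp_p(\log n)^{-1/(s-3)},\qquad\sup_\theta h_n(\theta;a)\asymp_p(\log\log n/\log n)^{1/(s-3)}.$$

(iii) *If $s=3$, $\alpha\ge2$, and $c<\alpha+2$, then $\int_{\mathbb S}h_n(\theta;a)^\alpha d\theta=o_p(e^{-cD_n})$.*

**Proof.** Let $\bar h_n(\theta)$ be the minimum of $\max\{d(\Theta_t,\theta^*),t^{-a}\}$ over real $t\in[1,n]$. By (A.1) and (A.2), almost surely $d(\theta^*_{\lceil t\rceil},\Theta_t)\le Ct^{-a}$ for all $t\ge1$. Hence $C^{-1}\bar h_n(\theta)\le h_n(\theta;a)\le C\bar h_n(\theta)$ for all $n$ and $\theta$, and it suffices to treat $\bar h_n$.

For $n^{-a}\le h\le1$, we have $\bar h_n(\theta)\le h$ exactly when $\Theta$ comes within $h$ of $\theta^*$ during $[h^{-1/a},n]$. Since $V$ is stationary and independent of $H$,
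$$\mathbb P\{\bar h_n(\theta)\le h\}=\mathbb P\{T_h\le H_n-H_{h^{-1/a}}\},\qquad \mathbb P\{\sup_\theta\bar h_n(\theta)\le h\}=\mathbb P\{\mathcal C_h\le H_n-H_{h^{-1/a}}\}.\tag{B.4}$$

(i) Take $h=n^{-z}$ with $0<z<a$. The clock increment in (B.4) is asymptotic to $(1-z/a)\log n$, and $2G(h)\sim4z\log n$. The first probability therefore tends to $1-\exp\{1/(4a)-1/(4z)\}$. Together with $n^{-a}\le\bar h_n\le\pi$, this gives the limit law.

Next take $h=e^{-yD_n}$ with $y>0$. The clock increment is asymptotic to $\log n$, and $\mathcal C_h\sim y^2\log n$ by (B.2). The second probability tends to one if $y<1$ and to zero if $y>1$.

(ii) For $h=y(\log n)^{-1/(s-3)}$, the first probability tends to $1-\exp(-cy^{s-3})$ for some $c>0$. For $h=y(\log\log n/\log n)^{1/(s-3)}$, we have $\mathcal C_h\sim c_sy^{3-s}(\log n)/(s-3)$. The second probability thus tends to one for large $y$ and to zero for small $y$.

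(iii) Fix $0<\eta<1/4$. By (B.1) and part (i), the event
$$\Omega_n=\{H_n-H_{n^\eta}\ge(1-2\eta)\log n,\ \ \sup_\theta\bar h_n(\theta)\le e^{-(1-\eta)D_n}\}$$
has probability tending to one. Let $j$ range over the integers in $[(1-\eta)D_n,\ a\eta\log n]$. If $\bar h_n(\theta)>e^{-j}$, then $\Theta$ misses the cap of radius $e^{-j}$ about $\theta^*$ throughout $[n^\eta,n]$. Since $2G(e^{-j})=4j+O(1)$, (B.3) gives, for large $n$ and all $\theta$,
$$\mathbb P\{\bar h_n(\theta)>e^{-j},\ \Omega_n\}\le\eta^{-1}\exp\{-2(1-4\eta)D_n^2/j\}.$$
On $\Omega_n$ we have $\bar h_n^\alpha\le Cn^{-a\eta\alpha}+\sum_je^{-\alpha(j-1)}1\{\bar h_n>e^{-j}\}$. Moreover, since $\alpha\ge2$,
$$\alpha j+2(1-4\eta)D_n^2/j\ge(1-4\eta)\{(\alpha-2)D_n+2j+2D_n^2/j\}\ge(1-4\eta)(\alpha+2)D_n .$$
By Fubini's theorem,
$$\mathbb E\Big[1_{\Omega_n}\int_{\mathbb S}\bar h_n^\alpha\Big]\le Cn^{-a\eta\alpha}+C(\log n)\,e^{-(1-4\eta)(\alpha+2)D_n}.$$
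Choose $\eta$ small and apply Markov's inequality. ∎

**Proof of Theorem 4.1(i).** Put $h=n^{-b}$, so that $n^{1+\nu}h=h^{-2m}$. By (A.1), $\sup_{1\le t\le n}|x_{\lceil t\rceil}-AB_t|=o(h\sqrt n)$ almost surely.

*Step 1: an upper occupation bound.* For every fixed $C_1$,
$$\sum_{t\le n}|x_t|^{2\nu}1\{d(\theta_t,\theta)\le C_1h\}=O_p(h^{-2m}).\tag{B.5}$$
Indeed, $\max_{t\le n}|x_t|\le M\sqrt n$ with probability close to one when $M$ is large. On this event and for large $n$, each counted date has $|\theta_\perp'AB_t|\le(C_1M+1)h\sqrt n$, where $\theta_\perp$ is a unit vector orthogonal to $\theta$. That inequality has probability at most $Ch\sqrt{n/t}$, and these probabilities sum to $O(nh)$.

By (B.5), $I_n(\theta,h)=O_p(1)$. The lower bound follows from Lemma A.1 with $N=1$ and $v=c_0h^m$, on choosing $K$ large and then $\gamma$ small.

*Step 2: a lower occupation bound.* For each nondegenerate interval $J\subset[-1,1]$ and each $\eta>0$, there is $c>0$ such that
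$$\liminf_n\mathbb P\big[\#\{t\le n:e_t\in J,\ x_{2t}\ge c\sqrt n\}\ge cnh\big]\ge1-\eta.\tag{B.6}$$
To prove this, let $W_u=B_{nu}/\sqrt n$, whose law does not depend on $n$. For $u\ge u_0>0$, the angle of $W_u$ is a Brownian motion on the circle run on the clock $\int_{u_0}^u|W|^{-2}$. The occupation density of circular Brownian motion up to time $T$ is continuous, and it is positive at $\theta^*$ with probability tending to one as $T\to\infty$. Also, $\int_{u_0}^1|W|^{-2}\to\infty$ as $u_0\to0$, and $\min_{[u_0,1]}|W|>0$.

Choose $T$, then $u_0$, and then $c$. With probability at least $1-\eta$, we have $\min_{[u_0,1]}|W|\ge c$, and the direction of $W$ spends time at least $c|J'|$ during $[u_0,1]$ in every arc $J'$ within distance $c$ of $\theta^*$.

Near $\theta^*$, the ratio of the coordinates of $AW_u$ is a smooth function of the angle with nonzero derivative. The middle third of $w_0+hJ$ thus corresponds to an arc whose length is of order $h$. For large $n$, each $u\in[u_0,1]$ at which the direction lies in this arc gives a date $t=\lceil nu\rceil$ counted in (B.6), after reducing $c$. The number of such dates is at least $n$ times the measure of the set of such $u$. This proves (B.6).

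*Step 3: the estimator.* Let $\omega_t=x_{2t}^{2\nu}\kappa(e_t)$ if $x_{2t}>0$, and $\omega_t=0$ otherwise. Then (1) is the regression of $y_t/x_{2t}^r$ on $Q_t=(1,e_t,\dots,e_t^{m-1})'$ with weights $\omega_t$.

Choose $m$ disjoint nondegenerate closed intervals on which $\kappa$ is positive. By Lagrange interpolation, a polynomial of degree less than $m$ with a unit coefficient vector is bounded away from zero, uniformly, on at least one of them. So (B.6) gives $\|(\sum\omega_tQ_tQ_t')^{-1}\|=O_p(h^{2m})$.

By (B.5), $\sum\omega_t=O_p(h^{-2m})$. The Taylor remainder of $f(\cdot,1)$ therefore contributes $O_p(h^m)$. The martingale $\sum\omega_tQ_t\sigma(x_t)x_{2t}^{-r}\varepsilon_t$ has predictable variation at most $C\sum\omega_t$. It is thus $O_p(h^{-m})$ by Lenglart's inequality, and it also contributes $O_p(h^m)$. Both bounds are uniform over $\mathcal F_r$. ∎

**Proof of Theorem 4.1(ii) and (iii).** Let $s=3$, and let $F_a$ be the distribution function of $(1/a+4\mathcal E)^{-1}$. It is continuous in $a$ and in its argument. For $a<b$, Lemmas 3.1 and B.2 give
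$$\limsup_n\sup_f\mathbb P\{|\hat f_{n,b}(\theta)-f(\theta)|>n^{-mz}\}\le F_b(zb/a).$$
Letting $a\uparrow b$ gives the upper bound.

For the lower bound, take $b<a<\tau$, $0<z'<z$, and $h=n^{-z'}$. By Lemmas 3.2 and B.2, for every fixed $K$,
$$\liminf_n\mathbb P\{K^2I_n(\theta,h)\le1\}\ge F_a(z').$$
Eventually $c_0h^m/(3K)>n^{-mz}$. Lemma A.1 with $N=\gamma=1$ then gives $\liminf_n\Pi_n(n^{-mz})\ge F_a(z')-2/K$. Let $K\to\infty$, $z'\uparrow z$, and $a\downarrow b$.

For $s\ge4$, the upper bound follows from Lemmas 3.1 and B.2(ii). For the lower bound, take $b<a<\tau$ and $h=y(\log n)^{-1/(s-3)}$. Then $\liminf_n\mathbb P\{h_n(\theta;a)\ge h\}\to1$ as $y\to0$, and Lemmas 3.2 and A.1 apply as before. ∎

**Proof of Theorem 5.1.** For $a<b$, Lemma 3.1 gives $\|\hat f_{n,a}-f\|_p\le C\|h_n(\cdot;a)^m\|_p$. The upper bounds follow from Lemma B.2, using part (iii) with $\alpha=mp$ when $p<\infty$.

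For the lower bounds, fix $b<a<\tau$ and $\eta>0$. If $s=3$, let $h=e^{-(1+\eta)D_n}$. If $s\ge4$, let $h=y(\log\log n/\log n)^{1/(s-3)}$ with $y$ small. By Lemma B.2, $\sup_\theta h_n(\theta;a)\ge3h$ with probability at least $1-\eta$ for large $n$.

Take a maximal $2h$-separated set $\{\theta^i\}$. Every direction is within $2h$ of it, and $h_n(\cdot;a)$ is 1-Lipschitz. On the preceding event, some $\theta^i$ therefore has $h_n(\theta^i;a)\ge h$. Lemma 3.2 holds for all directions at once, so for every fixed $K$,
$$\liminf_n\mathbb P\{K^2\min_iI_n(\theta^i,h)\le1\}\ge1-\eta .$$
Apply Lemma A.1 with $\gamma=1$ and $v=ch^{m+(s-1)/p}$. Both claims follow, since $K$ and $\eta$ are arbitrary. ∎

**Proof of Proposition 6.1.** Let $\Sigma$ range over the $2^s$ diagonal sign matrices. The points $\Sigma\theta$ are distinct, and $d(\theta_t,\theta)=\min_\Sigma d(z_t/|z_t|,\Sigma\theta)$. Thus $h_n(\theta;a)$ is the minimum of the corresponding functionals of $\{z_t\}$ at these points. Applying (B.4) and Lemma B.1 with $k=2^s$ gives the limit law $(1/a+\mathcal E/2)^{-1}$ when $s=3$. When $s\ge4$, it gives the same order as before.

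Lemma 3.2 holds at $\theta$, by summing its bound for $\{z_t\}$ over $\Sigma$.

Now let $d_1$ be half the distance from $\theta$ to the boundary of the positive orthant in $\mathbb S$. If $t$ is large and $d(\theta_t,\theta)\le d_1$, then (A.2) and (A.5) place all $z_i$ with $t-k\ell\le i\le t$ in one orthant. There $x_i=\Sigma z_i$ for a single $\Sigma$, and such a map leaves $\lambda_{\min}(\Gamma)$ and $|u_i|$ unchanged. Step 1 of the proof of Lemma 3.1 therefore holds at these dates, and Steps 2 and 3 need no change. Hence the bounds of Lemma 3.1 hold at $\theta$ whenever the minimum in (2) is at most $d_1$, an event whose probability tends to one. The proof of Theorem 4.1(ii) and (iii) now applies. ∎
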